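Claude

*Autonomous unpublished manuscript*

Research Note

# On the complexity of inference about a single probabilistic Horn rule

**Abstract**

We ask how much logic a probabilistic relational model needs before inference becomes hard in the size of the domain. We show that one Horn rule without equality, negation or constants suffices, over one relation of large arity whose atoms are independent fair coins. For every first-order sentence with equality there is such a rule whose probability of not firing equals, on all large domains, the number of models of the sentence, up to an explicit factor and an exponentially small error. Hence exact inference is $\#\mathrm P_1$-complete for one fixed rule. Assuming NETIME $\neq$ ETIME, there is also a rule whose probability of not firing cannot be approximated within an exponential factor in polynomial time. Under the same assumption, with a second rule and one negative observation, no fixed absolute error below $1/2$ can be guaranteed in polynomial time.

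*Keywords:* Lifted inference; Probabilistic Horn clauses; Equality; Spectra

## 1. Introduction

A probabilistic relational model assigns to each domain size $n$ a distribution on relational structures. Inference is called *lifted* if, for a fixed model and query, it takes time polynomial in $n$. Among the oldest languages for such models are probabilistic Horn clauses, and about the smallest knowledge base one can write with them is

$$\mathsf t(\boldsymbol v)\xleftarrow{0.5}\qquad\qquad \mathsf r\xleftarrow{1}\mathsf t(\boldsymbol u_1),\ldots,\mathsf t(\boldsymbol u_j).\tag{1}$$

Here $\boldsymbol v$ is a tuple of distinct variables, and the $\boldsymbol u_i$ are arbitrary tuples of variables. The first clause makes the ground atoms of $\mathsf t$ independent fair coins. The second, read with noisy-or, makes $\mathsf r$ true exactly when some instance of its body is true.

Jaeger [3] proved that lifted inference is impossible in general, unless NETIME = ETIME, in every system that can represent the uniform distribution and condition on equality, conjunction, negation and existential quantification. His proof recovers the spectrum of a first-order sentence as the set of $n$ for which a query has nonzero probability. Without equality these sets are trivial, and he therefore proposed equality-free systems as the place to look for lower complexity. For (1) the proof gives nothing: both $\mathsf r$ and $\neg\mathsf r$ have nonzero probability for every $n\geq1$.

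Two later results remove equality, but only with the help of adjustable weights. Jaeger [4] showed that approximate inference is hard for weighted quantifier-free formulas without equality. The weights in his reduction grow with $n$, so the result does not exclude a polynomial algorithm for each fixed knowledge base. Beame, Van den Broeck, Gribkoff and Suciu [1] constructed a conjunctive query whose exact weighted model count is $\#\mathrm P_1$-hard. Their reduction interpolates between different weights and takes alternating sums, so it says nothing about approximation. They left the unweighted case open.

This suggests a question about expressiveness. Once equality, negation, adjustable weights, and all but one rule and one predicate are gone, which first-order inference problems can still be posed?

In this paper we show that all of them can. If the arity of $\mathsf t$ may depend on the sentence, then for large $n$ the number of models of any first-order sentence can be read off the probability of $\neg\mathsf r$ in a knowledge base (1), *at the same domain size* (Theorem 5). This settles the unweighted case left open in [1] (Theorem 6), and gives a description of spectra by a single forbidden pattern (Theorem 7). Since the reduction involves no cancellation, it also yields conditional lower bounds for approximate inference, and removes the dependence on weights from [4] (Section 4).

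The proof rests on the fact that, given $\neg\mathsf r$, almost all probability can be made to sit on the largest structures in which the rule does not fire. We arrange for these to encode the models of the sentence. Imitating equality and witnesses by rewards and penalties is an idea from [4], and replacing negated atoms by new symbols is used in [1]. Merging several rules into one is familiar from database theory (Gottlob and Papadimitriou [2]), where it relies on auxiliary facts supplied with the input. In (1) no facts can be supplied. The main new step, Lemma 4, makes the required auxiliary structure arise by itself.

## 2. Single-rule models

Vocabularies are finite and relational, and all symbols except the query atoms $\mathsf r,\mathsf q$ have positive arity. We write $[n]=\{0,\ldots,n-1\}$. For a first-order sentence $\psi$, possibly with equality, $\#_n(\psi)$ is the number of its models with domain $[n]$ in the vocabulary under consideration. A tuple is *constant* if all its entries are equal. "For large $n$" means for all $n$ above a bound that depends only on the fixed sentences and parameters.

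**Definition 1.** A *pattern* is the existential closure of a nonempty conjunction of relational atoms, without equality or constants. A structure *avoids* a pattern if it does not satisfy it. For patterns $Q,Q'$ over a single symbol $\mathsf t$, the model $\Phi(Q)$ chooses $\mathsf t$ uniformly at random and makes $\mathsf r$ true iff $Q$ holds. The model $\Phi(Q,Q')$ in addition makes $\mathsf q$ true iff $Q'$ holds. We write $P_n$ for probabilities over the domain $[n]$.

Thus $\Phi(Q)$ is the knowledge base (1). By the induction in [3, Lemma 3], these models can be represented in every system that satisfies [3, Definition 2] with the clauses for equality and negation deleted.

Before turning to probabilities we solve an optimization problem, in which a structure pays for each atom that it makes false.

**Definition 2.** A vocabulary is *graded* if each symbol $\mathsf s$ has a degree $\deg(\mathsf s)\in\{0,1,2,\ldots\}$. The *cost* of a structure $\mathcal M$ with domain $[n]$ is

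$$\mathrm{cost}(\mathcal M)=\sum_{\mathsf s}n^{\deg(\mathsf s)}\,\bigl|[n]^{\mathrm{ar}(\mathsf s)}\setminus \mathsf s^{\mathcal M}\bigr| .$$

A structure of cost $0$ is called *full*. It satisfies every pattern.

The first lemma expresses an arbitrary sentence through the cheapest structures that avoid *several* patterns.

**Lemma 3.** *Let $\psi,\phi$ be first-order $S$-sentences. There exist a graded vocabulary $V$, $V$-patterns $F_1,\ldots,F_m$ ($m\geq3$) and $G$, integers $\alpha,f\geq1$, and an integer-valued polynomial $g$ with leading term $n^{\alpha+2}/2$, such that the following hold for large $n$.*

*(i) Every $V$-structure on $[n]$ that avoids $F_1,\ldots,F_m$ has cost at least $g(n)$. Call such a structure* perfect *if its cost is $g(n)$.*

*(ii) The perfect structures correspond bijectively to the pairs consisting of a linear order on $[n]$ and a model $\mathcal M$ of $\psi$ on $[n]$. A perfect structure satisfies $G$ iff $\mathcal M\models\phi$.*

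*(iii) In a perfect structure, for every element $e$, exactly $f$ of the atoms $\mathsf s(e,\ldots,e)$, $\mathsf s\in V$, are false.*

*Moreover, no atom of these patterns contains a variable twice.*

**Proof.** Suppose first that $n\geq3$ and that a linear order $<$ on $[n]$ is given. Let $\mathsf{nx}(y,y')$ mean that $y'$ is either $y$ or the cyclic successor of $y$. We call this relation, which has $2n$ pairs, the *standard* $\mathsf{nx}$.

Write $\psi,\phi$ using $\neg,\wedge,\exists$ and the variables $\boldsymbol v=(v_1,\ldots,v_l)$. Extend $S$ to $S^*$ by an $l$-ary symbol $\mathsf R_\chi$ for every subformula $\chi$, and a further $l$-ary symbol $\mathsf O_\chi$ if $\chi$ is existential. Take as axioms the universal closures of

- $\mathsf R_\chi(\boldsymbol v)\leftrightarrow\chi$, for atomic $\chi$;
- $\mathsf R_{\neg\chi}(\boldsymbol v)\leftrightarrow\neg\mathsf R_\chi(\boldsymbol v)$ and $\mathsf R_{\chi\wedge\chi'}(\boldsymbol v)\leftrightarrow\mathsf R_\chi(\boldsymbol v)\wedge\mathsf R_{\chi'}(\boldsymbol v)$;
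- for $\chi=\exists v_i\,\beta$, with $\boldsymbol v[y]$ denoting $\boldsymbol v$ with $v_i$ replaced by $y$,

$$\mathsf{nx}(y,y')\wedge y<y'\ \to\ \bigl(\mathsf O_\chi(\boldsymbol v[y'])\leftrightarrow \mathsf O_\chi(\boldsymbol v[y])\vee\mathsf R_\beta(\boldsymbol v[y'])\bigr),$$

$$\mathsf{nx}(y,y')\wedge y'<y\ \to\ \bigl(\mathsf O_\chi(\boldsymbol v[y'])\leftrightarrow\mathsf R_\beta(\boldsymbol v[y'])\bigr)\wedge\bigl(\mathsf R_\chi(\boldsymbol v)\leftrightarrow\mathsf O_\chi(\boldsymbol v[y])\bigr).$$

The last premise holds only when $y$ is the maximum and $y'$ the minimum. Hence $\mathsf O_\chi(\boldsymbol v[y])$ is forced to say that $\beta$ has a witness $\leq y$. By induction, every $S$-structure has exactly one expansion satisfying the axioms, and in it $\mathsf R_\chi$ is the relation defined by $\chi$. Add the axiom $\forall\boldsymbol v\,\mathsf R_\psi(\boldsymbol v)$. Now exactly the models of $\psi$ have an expansion.

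Let $V$ consist of $<$, $\mathsf{nx}$, and two symbols $\mathsf s^+,\mathsf s^-$ for every $\mathsf s\in S^*$. The axioms say that finitely many conjunctions of literals have no solution, and $<$ and $\mathsf{nx}$ occur in these conjunctions only unnegated. We turn the conjunctions into $V$-patterns as follows.

- Replace $\mathsf s$ by $\mathsf s^+$, and $\neg\mathsf s$ by $\mathsf s^-$.
- Replace $x=y$ by $\mathsf{nx}(x,y)\wedge\mathsf{nx}(y,x)$.
- Split a conjunction containing $x\neq y$ into one with $x<y$ and one with $y<x$.
- Replace each repeated occurrence of a variable $x$ within an atom by a new variable $x'$, and add $\mathsf{nx}(x,x')\wedge\mathsf{nx}(x',x)$.

The list $F_1,\ldots,F_m$ consists of the resulting patterns together with the existential closures of

$$x<y\wedge y<x,\qquad x<y\wedge y<z\wedge z<x,\tag{2}$$

$$\mathsf{nx}(x,y)\wedge x<z\wedge z<y,\quad \mathsf{nx}(x,y)\wedge y<x\wedge x<z,\quad \mathsf{nx}(x,y)\wedge z<y\wedge y<x,\tag{3}$$

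$$\mathsf s^+(\boldsymbol x)\wedge\mathsf s^-(\boldsymbol x)\qquad(\mathsf s\in S^*).\tag{4}$$

Choose $\alpha\geq3$ larger than all arities in $S^*$. Give $<$ degree $\alpha$ and all other symbols degree $0$, and put

$$g(n)=n^\alpha\,\frac{n(n+1)}2+(n^2-2n)+\sum_{\mathsf s\in S^*}n^{\mathrm{ar}(\mathsf s)}.$$

Consider a structure that avoids all $F_i$. By (2), the relation $<$ omits at least $n(n+1)/2$ pairs, with equality iff it is a linear order. If it is not a linear order, the cost is at least $n^\alpha(n(n+1)/2+1)$, which exceeds $g(n)$ for large $n$. If it is, then by (3) $\mathsf{nx}$ is contained in the standard relation, and by (4) each pair $\mathsf s^+,\mathsf s^-$ omits at least $n^{\mathrm{ar}(\mathsf s)}$ tuples in total. This proves (i).

It also shows that the cost is $g(n)$ iff $<$ is linear, $\mathsf{nx}$ is standard, and each $\mathsf s^-$ is the complement of $\mathsf s^+$. Under these conditions, avoiding the remaining patterns is equivalent to satisfying the axioms. This gives (ii) with $G=\exists\boldsymbol v\,\mathsf R_\phi^+(\boldsymbol v)$, and (iii) with $f=1+|S^*|$. □

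We now have to replace $F_1,\ldots,F_m$ by one pattern. Their conjunction will not do, since it is avoided as soon as one conjunct is. We shall use a conjunction all the same, but set the costs so that it pays to defeat all conjuncts at once.

Let $d=\alpha+3$. In what follows $w,w_1,\ldots,w_d$ stand for *triples* of variables or elements. The graded vocabulary $V'$ consists of

- a symbol $\hat{\mathsf s}$ of arity $\mathrm{ar}(\mathsf s)+3d$ and degree $\deg(\mathsf s)$, for each $\mathsf s\in V$;
- a symbol $\mathsf c$ of arity $4$ and degree $\alpha+1$;
- a symbol $\mathsf h$ of arity $m+2$ and degree $\alpha+2$.

In a $V'$-structure, fixing the last $3d$ arguments of all $\hat{\mathsf s}$ gives a $V$-structure, the *slice* at $(w_1,\ldots,w_d)$. The *row* of an element $z$ is $C_z=\{w\mid\mathsf c(z,w)\}$.

For a $V$-pattern $H$, let $H[w_1,\ldots,w_d]$ be obtained by replacing each atom $\mathsf s(\boldsymbol x)$ by $\hat{\mathsf s}(\boldsymbol x,w_1,\ldots,w_d)$, and put

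$$H^*(z):=\exists w_1\ldots w_d\,\bigl(\mathsf c(z,w_1)\wedge\cdots\wedge\mathsf c(z,w_d)\wedge H[w_1,\ldots,w_d]\bigr).$$

So $H^*(z)$ says that some slice indexed by $C_z^d$ satisfies $H$. With $\boldsymbol z=(z_1,\ldots,z_m)$, define

$$F:=\exists\boldsymbol z\,y\,y'\,\bigl(\mathsf h(\boldsymbol z,y,y')\wedge\mathsf h(\boldsymbol z,y',y)\wedge F_1^*(z_1)\wedge\cdots\wedge F_m^*(z_m)\bigr).$$

Define $F'$ in the same way, with $G$ in place of every $F_i$. After renaming bound variables and moving quantifiers to the front, $F$ and $F'$ are patterns.

Call a $V'$-structure *ideal* if there are $z_0\in[n]$ and $w_0\in[n]^3$ such that

- $\mathsf h(z_0,\ldots,z_0,\cdot,\cdot)$ is a tournament, and $\mathsf h(\boldsymbol z,\cdot,\cdot)=[n]^2$ for all other $\boldsymbol z$;
- $C_{z_0}=[n]^3$, and $C_z=\{w_0\}$ for all $z\neq z_0$;
- the slice at $(w_0,\ldots,w_0)$ is perfect, and all other slices are full.

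An atom of $\mathsf c$, a whole row, and the complement of a tournament in $\mathsf h$ cost, respectively,

$$\omega=n^{\alpha+1},\qquad\kappa=n^{\alpha+4},\qquad\eta=n^{\alpha+2}\,\frac{n(n+1)}2=\frac{n+1}{2n}\,\kappa .$$

Every ideal structure therefore has cost

$$b(n):=\eta+(n-1)(\kappa-\omega)+g(n),$$

which is an integer-valued polynomial in $n$.

**Lemma 4.** *For large $n$, every $V'$-structure on $[n]$ that avoids $F$ has cost at least $b(n)$. Those that avoid $F$ and have cost $b(n)$ are exactly the ideal structures. An ideal structure satisfies $F'$ iff its perfect slice satisfies $G$.*

**Proof.** In an ideal structure no $z\neq z_0$ satisfies any $F_i^*$, and $\mathsf h(z_0,\ldots,z_0,\cdot,\cdot)$ is asymmetric. So $F$ is avoided. The same argument shows that $F'$ is avoided if the perfect slice avoids $G$. If that slice satisfies $G$, then $F'$ is witnessed by $\boldsymbol z=(z,\ldots,z)$ for any $z\neq z_0$.

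Now let $\mathcal N$ avoid $F$ and have cost at most $b=b(n)$. We show that $\mathcal N$ is ideal. Put

$$U_i=\{z\mid\mathcal N\models F_i^*(z)\},\qquad U=\bigcap_iU_i,\qquad u=|U|,\qquad\gamma=\max_{z\notin U}|C_z|,$$

with $\gamma=0$ if $U=[n]$.

First we determine the $U_i$. For every $\boldsymbol z\in U_1\times\cdots\times U_m$ the relation $\mathsf h(\boldsymbol z,\cdot,\cdot)$ is asymmetric, and so costs at least $\eta$. Each row $C_z$ with $z\notin U$ costs at least $\kappa-\gamma\omega$. For such $z$, every slice indexed by $C_z^d$ avoids some $F_i$, and so costs at least $1$. Hence

$$\mathrm{cost}(\mathcal N)\geq\eta\prod_i|U_i|+(n-u)\kappa-n^{\alpha+2}\gamma+\gamma^{\alpha+3}.$$

The last two terms have a nonnegative sum if $\gamma\geq n$, and a sum of at least $-\kappa/n$ otherwise. Since $g=g(n)\leq\kappa/n$ for large $n$, we obtain

$$\mathrm{cost}(\mathcal N)-b\ \geq\ \eta\Bigl(\prod_i|U_i|-1\Bigr)-(u-1)\kappa-\frac{2\kappa}n.\tag{5}$$

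Recall that $\eta/\kappa\to1/2$. For large $n$, the right side of (5) is positive in each of the following cases.

- If $u=0$, it is at least $\kappa-\eta-2\kappa/n$.
- If $u\geq2$, then $\prod_i|U_i|-1\geq u^3-1\geq7(u-1)$, so it is at least $7\eta-\kappa-2\kappa/n$.
- If $u=1$ and some $|U_i|\geq2$, it is at least $\eta-2\kappa/n$.

Thus $U_1=\cdots=U_m=\{z_0\}$ for some $z_0$.

Next we determine the rows. Every slice indexed by $X:=\bigcup_{z\neq z_0}C_z^d$ now avoids *all* the $F_i$, and so costs at least $g$ by Lemma 3. Counting only these slices, the rows with $z\neq z_0$, and $\mathsf h(z_0,\ldots,z_0,\cdot,\cdot)$, we get

$$\mathrm{cost}(\mathcal N)-b\ \geq\ g\,(|X|-1)-\omega\sum_{z\neq z_0}(|C_z|-1).\tag{6}$$

Since $(n-1)\omega/g\to2$, we have $g<(n-1)\omega<3g$ for large $n$. If $\gamma=0$, the right side of (6) is $(n-1)\omega-g>0$. If $\gamma\geq2$, then $|X|\geq\gamma^2$, and the right side is at least

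$$(\gamma-1)\bigl((\gamma+1)g-(n-1)\omega\bigr)>0 .$$

So $\gamma=1$. The right side is then nonnegative, and it vanishes only if all $C_z$ with $z\neq z_0$ are the same singleton $\{w_0\}$.

As $\mathrm{cost}(\mathcal N)\leq b$, this must be the case, and every estimate behind (6) must be tight. So $\mathsf h(z_0,\ldots,z_0,\cdot,\cdot)$ is a tournament, the slice at $(w_0,\ldots,w_0)$ is perfect, and no atom that we did not count is false. Hence $\mathcal N$ is ideal. □

## 3. Complexity: Exact inference

It remains to turn costs into probabilities, and to merge the symbols of $V'$ into one. This gives our main theorem.

**Theorem 5.** *Let $\psi,\phi$ be first-order sentences with equality over a common vocabulary, and let $k\geq1$. There exist patterns $Q,Q'$ over a single symbol $\mathsf t$, and integer-valued polynomials $p_1,p_2$ with $p_2(n)>0$ for $n\geq1$, such that the following holds. With $\lambda(n)=2^{-p_1(n)}p_2(n)\,n!$, the model $\Phi(Q,Q')$ satisfies, for large $n$,*

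$$\left|\frac{P_n(\neg\mathsf r)}{\lambda(n)}-\#_n(\psi)\right|\leq2^{-n^k},\qquad\left|\frac{P_n(\mathsf q\wedge\neg\mathsf r)}{\lambda(n)}-\#_n(\phi\wedge\psi)\right|\leq2^{-n^k}.\tag{7}$$

**Proof.** Take $V'=\{\mathsf s_1,\ldots,\mathsf s_j\}$, $F$, $F'$ and $b$ from Section 2, and note that $j\geq3$. Let $A=A(n)$ be the number of ground $V'$-atoms over $[n]$. This is a polynomial in $n$, so we can fix $K$ with $n^K\geq n^k+3A+1$ for large $n$.

The arguments of $\mathsf t$ are divided into $j$ blocks, the $i$th of length $\mathrm{ar}(\mathsf s_i)+\deg(\mathsf s_i)+K-1$. Define

$$\mathsf s_i(\boldsymbol v):\Longleftrightarrow\exists y\,\exists\boldsymbol x\ \mathsf t(y,\ldots,y,\ \boldsymbol v,\boldsymbol x,\ y,\ldots,y),\tag{8}$$

where $(\boldsymbol v,\boldsymbol x)$ fills the $i$th block and $y$ fills all other blocks. Substituting (8) into $F$ and $F'$, with new variables for each occurrence, gives patterns $Q$ and $Q'$. An interpretation $T$ of $\mathsf t$ defines through (8) a $V'$-structure $\mathcal N(T)$. It satisfies $Q$ iff $\mathcal N(T)\models F$, and $Q'$ iff $\mathcal N(T)\models F'$.

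The *support* of a ground atom $\mathsf s_i(\boldsymbol e)$ is the set of the $n^{\deg(\mathsf s_i)+K}$ tuples that can witness it in (8). It contains one constant tuple if $\boldsymbol e$ is constant, and none otherwise. Different atoms of the same symbol have disjoint supports. A tuple in the supports of atoms of $\mathsf s_i$ and $\mathsf s_{i'}$, $i\neq i'$, is constant outside block $i$ and also constant outside block $i'$. As there is a third block, it is constant. So distinct supports meet only in constant tuples.

If $T$ contains a constant tuple, it satisfies every pattern. Hence $\neg\mathsf r$ implies the event $Z$ that $T$ contains no constant tuple, and $P_n(Z)=2^{-n}$. Given $Z$, the atoms $\mathsf s_i(\boldsymbol e)$ are independent. Each is false with probability $2^{-n^{\deg(\mathsf s_i)+K}}$, or twice this if $\boldsymbol e$ is constant. Let $\mu(\mathcal N)\leq A$ be the number of false atoms of $\mathcal N$ with constant argument tuple. Then

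$$P_n\bigl(Z\wedge\mathcal N(T)=\mathcal N\bigr)=2^{-n^K\mathrm{cost}(\mathcal N)}\;2^{\mu(\mathcal N)-n}\;\theta(\mathcal N),\tag{9}$$

where the factor $\theta(\mathcal N)$ accounts for the true atoms and lies in $[1-A2^{1-n^K},1]$.

Sum (9) over the at most $2^A$ structures that avoid $F$. By Lemma 4 the ideal ones have cost $b(n)$, and all others have cost at least $b(n)+1$. Therefore

$$2^{n^Kb(n)}P_n(\neg\mathsf r)=\sum_{\mathcal N\text{ ideal}}2^{\mu(\mathcal N)-n}+\delta,\qquad|\delta|\leq A\,2^{2A+1-n^K}\leq2^{-n^k}.\tag{10}$$

We compute $\mu$ for an ideal structure. The symbol $\mathsf h$ contributes $1$. The symbol $\mathsf c$ contributes $n-1$, less one if $w_0=(e,e,e)$ with $e\neq z_0$. By Lemma 3(iii), the slices contribute $f$ if $w_0$ is constant, and nothing otherwise. Thus

$$\mu(\mathcal N)-n=\begin{cases}0&\text{if }w_0\text{ is not constant},\\ f&\text{if }w_0=(z_0,z_0,z_0),\\ f-1&\text{otherwise}.\end{cases}\tag{11}$$

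An ideal structure determines, and is determined by, independent choices of $z_0$, a tournament, $w_0$, and a perfect slice. By Lemma 3(ii), the sum in (10) therefore equals

$$n\cdot2^{n(n-1)/2}\cdot\bigl(n^3-n+2^{f-1}(n+1)\bigr)\cdot n!\cdot\#_n(\psi).$$

The coefficient of $\#_n(\psi)$ is at least $1$. Dividing by it gives the first inequality in (7), with

$$p_1(n)=n^Kb(n)-\frac{n(n-1)}2,\qquad p_2(n)=n\bigl(n^3-n+2^{f-1}(n+1)\bigr).$$

For the second inequality, sum (9) only over structures that also satisfy $F'$. By Lemmas 3(ii) and 4, the ideal ones among them are those that encode a model of $\phi\wedge\psi$. □

One might suspect that equality has returned through the repeated variable $y$ in (8). But this repetition only serves to merge the symbols. If several base predicates are allowed, replace (8) by $\exists\boldsymbol x\,\mathsf t_i(\boldsymbol v,\boldsymbol x)$, with $\boldsymbol x$ of length $\deg(\mathsf s_i)+K$. The supports are then disjoint, and (9) holds without $Z$ and without the factor $2^{\mu(\mathcal N)-n}$. So (7) holds with $p_2(n)=n^4$, for rules in which no atom contains a variable twice.

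We recall two known results. The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input (Valiant [6]). There is a first-order sentence $\Theta$ for which $n\mapsto\#_n(\Theta)$ is $\#\mathrm P_1$-complete [1, Theorem 3.1]. The *spectrum* of $\psi$ is $\{n\geq1\mid\#_n(\psi)>0\}$. By Jones and Selman [5], a set of positive integers is a spectrum iff its binary encoding is in NETIME, or equivalently, iff its unary encoding is in NP. Likewise, the binary encoding is in ETIME iff the unary encoding is in P.

**Theorem 6.** *There is a pattern $Q$ over a single symbol for which $n\mapsto\#_n(Q)$, with $n$ in unary, is $\#\mathrm P_1$-complete under polynomial-time Turing reductions. In particular, computing $P_n(\mathsf r)$ in $\Phi(Q)$ is $\#\mathrm P_1$-hard.*

**Proof.** Membership is clear, and $\#_n(Q)=2^{n^{\mathrm{ar}(\mathsf t)}}P_n(\mathsf r)$. Apply Theorem 5 with $\psi=\phi=\Theta$ and $k=1$. The number $\lambda(n)$ is computable in time polynomial in $n$. For large $n$, $\#_n(\Theta)$ is the integer nearest to $(1-P_n(\mathsf r))/\lambda(n)$. The finitely many other values are stored in a table. □

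The construction also shows where spectra go when equality is dropped. They disappear from the question whether a pattern can be avoided, and reappear in the question how large an avoiding relation can be. Let $\mathrm{ex}(n,Q)$ be the maximal number of tuples in a relation on $[n]$ that avoids $Q$. This is a Turán number for one forbidden directed hypergraph and its homomorphic images.

**Theorem 7.** *A set $B$ of positive integers is a spectrum iff there are a pattern $Q$ over a single symbol and a polynomial $p$ with rational coefficients such that, for large $n$, we have $\mathrm{ex}(n,Q)\leq p(n)$, with equality exactly when $n\in B$.*

**Proof.** Given $Q$ and $p$, membership of a large $n$ in $B$ is certified by a relation with $p(n)$ tuples that avoids $Q$. So the unary encoding of $B$ is in NP, and $B$ is a spectrum.

Conversely, let $B$ be the spectrum of $\psi$, and take $Q$ from the proof of Theorem 5. Suppose $T$ avoids $Q$, and let $\mathcal N=\mathcal N(T)$. Then $T$ omits all constant tuples, and the supports of all false atoms of $\mathcal N$. These are

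$$n+n^K\mathrm{cost}(\mathcal N)-\mu(\mathcal N)\tag{12}$$

tuples. For every $\mathcal N$ that avoids $F$, omitting exactly these tuples gives a relation $T$ with $\mathcal N(T)=\mathcal N$, because each support contains a nonconstant tuple that lies in no other support.

If $\mathcal N$ is not ideal, (12) exceeds $n^Kb(n)$, since $n^K>A$. Ideal structures exist iff $n\in B$, and by (11) the minimum of (12) over them is $n^Kb(n)-f$. So we may take $p(n)=n^{\mathrm{ar}(\mathsf t)}-n^Kb(n)+f$. □

## 4. Approximate inference

A single constant tuple satisfies every pattern, so $P_n(\mathsf r)\geq1-2^{-n}$, and likewise for $\mathsf q$. Thus $P_n(\mathsf r)$ and $P_n(\mathsf q\mid\mathsf r)$ are trivial to approximate with any fixed error, in agreement with [3, Theorem 6]. Any difficulty must come from the observation $\neg\mathsf r$. We first consider its probability, with relative error.

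**Theorem 8.** *Assume NETIME $\neq$ ETIME. For every $k\geq1$ there is a model $\Phi(Q)$ for which no deterministic algorithm, polynomial in $n$, computes a rational number $x$ with*

$$2^{-n^k}\leq x/P_n(\neg\mathsf r)\leq2^{n^k}.$$

**Proof.** Let $\psi$ have a spectrum $B$ whose unary encoding is not in P. Apply Theorem 5 with $k+1$ in place of $k$, and let $n$ be large. If $n\in B$, then $P_n(\neg\mathsf r)\geq\lambda(n)/2$, so $x\geq\lambda(n)2^{-n^k-1}$. If $n\notin B$, then

$$x\leq\lambda(n)2^{n^k-n^{k+1}}<\lambda(n)2^{-n^k-1}.$$

One comparison would therefore decide $B$. □

We turn to posterior probabilities, with absolute error. Here two rules and one negative observation reproduce arbitrary first-order queries under arbitrary first-order evidence.

**Theorem 9.** *(a) For all first-order sentences $\psi,\phi$ with equality there is a model $\Phi(Q,Q')$ such that, for all large $n$ with $\#_n(\psi)>0$,*

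$$\left|P_n(\mathsf q\mid\neg\mathsf r)-\frac{\#_n(\phi\wedge\psi)}{\#_n(\psi)}\right|\leq2^{-n}.$$

*(b) Assume NETIME $\neq$ ETIME. There is a model $\Phi(Q,Q')$ such that for no fixed $\varepsilon<1/2$ can $P_n(\mathsf q\mid\neg\mathsf r)$ be approximated with absolute error $\varepsilon$ in deterministic time polynomial in $n$.*

**Proof.** (a) Apply Theorem 5 with $k=2$, and write $W=\#_n(\psi)\geq1$ and $W'=\#_n(\phi\wedge\psi)\leq W$. Then $P_n(\mathsf q\mid\neg\mathsf r)=(W'+\delta')/(W+\delta)$ with $|\delta|,|\delta'|\leq2^{-n^2}$. This differs from $W'/W$ by at most $4\cdot2^{-n^2}\leq2^{-n}$.

(b) Let $\phi$ have a spectrum $B$ whose unary encoding is not in P. Add an unused unary symbol to its vocabulary, so that $\#_n(\phi)\geq2^n$ for $n\in B$. Let $\psi$ say that $\phi$ holds or all relations are empty. Then $1\leq\#_n(\psi)\leq\#_n(\phi)+1$. By (a), for large $n$ the posterior is at least $1-2^{1-n}$ if $n\in B$, and at most $2^{-n}$ otherwise. Comparing an approximation with $1/2$ would decide $B$. □

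The same proofs exclude bounded-error randomized algorithms in Theorems 8 and 9(b), under the stronger assumption that NETIME is not contained in bounded-error randomized time $2^{O(\ell)}$, where $\ell$ is the input length.

Theorem 9 also applies to the weighted formulas of [4]. There a formula of weight $0$ excludes all structures in which it has a true instance. Take $Q,Q'$ from part (b) and a new propositional atom $\mathsf a$. Give weight $0$ to the body of $Q$, and to the conjunction of $\mathsf a$ with the body of $Q'$. The probability of $\mathsf a$ is then $\pi/(1+\pi)$, where $\pi=P_n(\neg\mathsf q\mid\neg\mathsf r)$. It tends to $0$ along $B$, and to $1/2$ along the complement of $B$.

Hence, if NETIME $\neq$ ETIME, no fixed absolute error below $1/4$ can be guaranteed in polynomial time for one *fixed* knowledge base of two quantifier-free, equality-free formulas. Theorem 4.4 of [4] excludes only algorithms that are also polynomial in the representation size of the weights.

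## 5. Conclusion

We set out to find which features of a representation system are responsible for the complexity of inference in the domain size. Equality is needed to encode spectra by nonzero probabilities. It is not needed to encode them by the size of a probability, and neither are negation in rules, adjustable weights, or a second predicate. On large domains, one Horn rule over one uniformly random relation carries the model count of any given first-order sentence. Conditioning on the failure of that rule recovers the distribution of its models, as far as any given first-order query can tell.

The price of the simulation is a large arity and a long rule body in which the predicate occurs many times. Our results say nothing about single rules over binary relations, or about rules in which each predicate occurs only once. Restrictions of this kind are better candidates for tractability than the removal of equality.
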